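# Tight Ex-Ante Guarantees for $k$ Matroid Resources in the Prophet Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnosti and Ma showed that when $k$ identical items are allocated to independent applicants who arrive in random order, an online policy can collect $\gamma_k=1-e^{-k}k^k/k!$ times the ex-ante (LP) value. We determine exactly which feasibility constraints share this guarantee. Replace each item by a copy of a resource that can serve any set of requests in a given downward-closed family. For every $k$, the guarantee $\gamma_k$ holds on all instances if and only if the family is a matroid.

In particular, the $k$-fold union of every matroid has a $\gamma_k$-selectable random-order contention resolution scheme. This matches the best possible offline guarantee, even though our policy commits each accepted applicant to a specific copy on arrival. The guarantee also holds for $k$ *different* matroids, relative to the LP that splits the load evenly among them. Our proof uses a new result for averaging price systems on an arbitrary matroid. The policy is adaptive, and our construction takes exponential time in general.

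## 1. Introduction

A decision-maker controls $k$ resources and faces $n$ applicants, one at a time. Applicant $i$ brings a request $e_i$ from a finite set $E$ and a value $V_i\ge 0$. The decision-maker must at once either turn her away or assign her permanently to one resource. Each resource can serve only certain combinations of requests. The goal is to maximize the total value served.

**The Prophet Secretary problem.** The pairs $(e_i,V_i)$ are independent across applicants and have known, possibly different, distributions. The arrival order is uniformly random. If each resource serves a single applicant, this is the problem of Arnosti and Ma (2023), whose guarantee is

$$\gamma_k=1-e^{-k}\frac{k^k}{k!}=\frac1k\,\mathbb E[\min(\mathrm{Pois}(k),k)]=\int_0^1\mathbb P(\mathrm{Pois}(kt)<k)\,dt. \tag{1}$$

Thus $\gamma_1\approx0.632$, $\gamma_2\approx 0.729$, and $1-\gamma_k\sim 1/\sqrt{2\pi k}$.

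**Resources with structure.** A unit of supply often serves several applicants. A clinic session can see any group that can be matched to its staff. A communication channel can carry any set of calls that have disjoint routes to a hub. Both constraints are matroids. With $k$ sessions or channels, one hopes for the same benefit from pooling as with $k$ items. The difficulty is that accepting one request changes which other requests compete with each other.

**Key questions and contributions.** We ask two questions. Which kinds of resource retain the guarantee $\gamma_k$? And must the $k$ resources be alike?

Our first contribution is a complete answer for identical resources: the guarantee holds exactly for matroids. For unions of $k$ copies of a matroid, the earlier guarantees against the same benchmark were $1-1/e$ (Lee and Singla 2018) and $1-O(\sqrt{\log k/k})$ (Alon et al. 2025).

Our second contribution shows that the matroids can be unrelated. It is enough that each could carry a $1/k$ share of the planned load.

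**Terminology and notation.** Resource $c\in\{1,\dots,k\}$ is a downward-closed family $\mathcal F_c\subseteq 2^E$ containing all singletons. The applicants assigned to it must have distinct requests that form a set in $\mathcal F_c$. Let $P_c$ be the convex hull of the indicator vectors of $\mathcal F_c$.

An *instance* consists of the resources and the distributions, with $\mathbb E[V_i]<\infty$. An online policy sees the identity, request and value of each arrival. Its *performance* is the expected total value accepted.

An *eligibility rule* is a list of measurable functions $y_i:E\times\mathbb R_+\to[0,1]$. Its *load* is the vector
$$x(e)=\sum_i\mathbb E[y_i(e_i,V_i)\mathbf 1(e_i=e)].$$
For $\mathbf q=(q_1,\dots,q_k)$ with positive entries, define

$$\mathrm{LP}(\mathbf q)=\sup_y\Big\{\sum_i\mathbb E[V_i\,y_i(e_i,V_i)]\ :\ x/q_c\in P_c\text{ for all }c\Big\}.$$

The *ex-ante value* is $\mathrm{LP}=\mathrm{LP}(k,\dots,k)$. For identical resources, it is at least the *prophet's value*, the expected value of the best assignment in hindsight. To see this, let $y_i$ be the conditional probability that the prophet accepts $i$.

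### 1.1. An Upper Bound for General Resources

The following standard example (see Yan 2011) shows that no choice of resources permits a guarantee above $\gamma_k$.

**Example 1.** All applicants make the same request. Each has value $1$ with probability $k/n$ and value $0$ otherwise. Then $\mathrm{LP}=k$, while even the prophet earns only $\mathbb E[\min(\mathrm{Bin}(n,k/n),k)]$, which tends to $k\gamma_k$.

Any failure of the matroid exchange axiom lowers the guarantee further.

**Theorem 1.** *Let $k\ge1$, and let all $k$ resources equal a family $\mathcal F$ that is not a matroid. There are an instance with IID applicants and a constant $\gamma<\gamma_k$ such that every online policy has performance at most $\gamma\cdot\mathrm{LP}$. This holds even if accepted applicants may be assigned to resources after the last arrival.*

### 1.2. A Matching Lower Bound for Matroids

Our main result shows that Example 1 is the worst case for all matroids.

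**Theorem 2.** *Suppose that each of the $k$ resources is a matroid. For every instance, there is a deterministic online policy whose performance is at least $\gamma_k\cdot\mathrm{LP}$. For every $\mathbf q$, the performance of this same policy is at least*

$$\mathbb E\Big[\min\Big(1,\ \frac{Z_1}{q_1}+\dots+\frac{Z_k}{q_k}\Big)\Big]\cdot\mathrm{LP}(\mathbf q),$$

*where $Z_1,\dots,Z_k$ are independent exponential random variables with mean $1$.*

The matroids need not be equal or representable. The policy quotes each applicant a price that does not depend on her value, and accepts her if her value is higher.

**Corollary 1.** *Fix $k\ge 1$, and let all $k$ resources equal $\mathcal F$. Every instance admits an online policy with performance at least $\gamma_k\cdot\mathrm{LP}$ if and only if $\mathcal F$ is a matroid. In that case the policy also earns at least $\gamma_k$ times the prophet's value.*

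### 1.3. Static Eligibility Thresholds

The policies of Arnosti and Ma combine a fixed eligibility threshold with first-come-first-served rationing. For matroid resources we can keep fixed thresholds, provided that the rationing rule is allowed to adapt.

**Theorem 3.** *Suppose that each resource is a matroid, and let $y$ be feasible for $\mathrm{LP}$. Declare applicant $i$ eligible with probability $y_i(e_i,V_i)$, independently across applicants.*

1. *There is a randomized online policy that sees only identities, requests and eligibility, accepts only eligible applicants, and satisfies*
$$\mathbb P(i\text{ accepted},\,e_i=e)\ \ge\ \gamma_k\,\mathbb P(i\text{ eligible},\,e_i=e)\qquad\text{for all } i,e.$$
2. *Some optimal $y$ is given by one static threshold and one tie-break probability for each request. For this $y$, the policy in part 1 has performance at least $\gamma_k\cdot\mathrm{LP}$.*

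If the matroids are equal and each applicant always requests her own element, part 1 is a $\gamma_k$-selectable random-order contention resolution scheme for the $k$-fold union. The next example uses different matroids.

**Example 2.** There are $k$ networks of clinics, and every clinic has one dose. A request names one acceptable clinic in each network, so each network is a partition matroid. Suppose that no clinic is named by more than $k$ eligible applicants in expectation. Then every eligible applicant can be served with probability at least $\gamma_k$, however the lists overlap.

### 1.4. A New Result for Averaging Matroid Prices

With one item, backward induction replaces an uncertain future by a single number, its expected value. We need a similar operation for matroids.

Fix a loopless matroid on $E$ with rank function $r$ and closure operator $\mathrm{cl}$. Write $r(X\mid Y)=r(X\cup Y)-r(Y)$. A *price system* is a function $\lambda:E\to\mathbb R_+$ whose level sets $\lambda[b]=\{e:\lambda(e)\ge b\}$ are all flats. For $A\subseteq E$, define

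$$R_\lambda(A)=\int_0^\infty r(\lambda[b]\mid A)\,db,\qquad |\lambda|=R_\lambda(\emptyset).$$

Thus $R_\lambda(A)$ is the largest total price of an independent set after $A$ has been contracted.

A *scenario* $\omega=(\lambda,e,u)$ consists of a price system, a request, and a bid $u\ge0$ for that request. Its level sets and residual value are

$$G_b=\begin{cases}\lambda[b]\cup\{e\}& b\le u,\\ \lambda[b]& b>u,\end{cases}\qquad R_\omega(A)=\int_0^\infty r(G_b\mid A)\,db.$$

Let $\omega$ be a random scenario in which $\lambda$ takes finitely many values and $\mathbb E[u]<\infty$. For $a\ge0$ and $W\subseteq E$, define

$$f_a(W)=\mathbb E\Big[\int_0^a r(W\mid G_b)\,db+(u-a)^+\,\mathbf 1(e\notin W)\Big]. \tag{2}$$

**Theorem 4.** *For any loopless matroid and any such random scenario:*

1. *There is a price system $\beta$ such that, for every $a\ge 0$, the set $\beta[a]$ is the largest minimizer of $f_a$. We call $\beta$ the* merge *of $\omega$.*
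2. *If $\beta\ge\lambda$ almost surely, then $R_\beta(A)\le\mathbb E[R_\omega(A)]$ for all $A\subseteq E$, with equality for $A=\emptyset$.*

Under the condition in part 2, one deterministic price system keeps the full value of the random scenario, and never overstates what remains after earlier acceptances.

### 1.5. Roadmap

Section 2 reviews related work. Sections 3 and 4 prove Theorems 2 and 3, and Section 5 discusses limitations and an open question. The Appendix proves Theorems 1 and 4 and all lemmas.

## 2. Literature Review

Section 2.1 describes the models behind our work and the ideas that we borrow. Section 2.2 compares guarantees.

### 2.1. Prophet Inequalities and Contention Resolution

**Models.** The prophet secretary problem is due to Esfandiari et al. (2017), and was extended to matroids by Ehsani et al. (2018). Contention resolution schemes were introduced by Chekuri et al. (2014), and online schemes by Feldman et al. (2021). Random-order schemes were introduced by Adamczyk and Włodarczyk (2018) and by Lee and Singla (2018). The latter paper derives schemes from ex-ante prophet inequalities by duality, and Section 4 follows its argument.

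**Techniques.** Pricing a request by the drop in a residual weighted rank goes back to Kleinberg and Weinberg (2012). When $E$ has one element, our recursion is the random-order version of the threshold recursion of Derman et al. (1972).

Nested minimizers of submodular functions are the basis of principal partitions (Fujishige 1980), and we compare minimizers by the method of Topkis (1978). Kalantarzadeh and Pashkovich (2026) and Abdi et al. (2026) use chains of this kind to set thresholds under adversarial order.

Our merge is modeled on the Harder–Narasimhan filtration of a vector space with several filtrations (Faltings and Wüstholz 1994). That construction uses the modular law for subspaces, which fails for flats. The function (2) is designed to need only submodularity.

### 2.2. Comparison to Existing Results

Table 1 lists the guarantees known to us against the ex-ante value.

| Resources | Offline | Random order | Adversarial order |
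|---|---|---|---|
| $k$ identical items | $\gamma_k$ (Yan 2011) | $\gamma_k$ (Arnosti and Ma 2023) | $1-\frac1{\sqrt{k+3}}$ (Alaei 2014) |
| One matroid | $\gamma_1$ (Chekuri et al. 2014) | $\gamma_1$ (Lee and Singla 2018) | $\frac12$ (Lee and Singla 2018) |
| $k$ copies of a matroid | $\gamma_k$ (Chekuri et al. 2024) | $\gamma_k$ (**new**) | $1-O\big(\sqrt{\log k/k}\big)$ (Alon et al. 2025) |
| $k$ different matroids, load split evenly | $\gamma_k$ (**new**) | $\gamma_k$ (**new**) | |

*Table 1. Achievable fractions of the ex-ante value. The offline and random-order entries are tight.*

**Unions of one matroid.** The closest result is that of Chekuri et al. (2024), who obtain $\gamma_k$ when all eligible applicants are seen together. Theorem 3 attains their constant online, with immediate assignment. Alon et al. (2025) allow an adversarial order, which our result does not cover. Gujjar et al. (2025) study the secretary problem on these unions, where the distributions are unknown.

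**The prophet's value as benchmark.** For every matroid, Esfandiari and Hajiaghayi (2026) obtain $1-1/e+10^{-6}$ times the prophet's value. Our tightness claims concern only the ex-ante value. For $k\ge2$, Corollary 1 gives the best guarantee we know of against the prophet for general $k$-fold unions.

**Regular matching.** Bahmani and Kapralov (2010) obtain $\gamma_k$ for unweighted IID arrivals in $k$-regular bipartite graphs. Example 2 requires the clinics to split into $k$ networks, but allows arbitrary values and non-identical applicants.

## 3. Proof of Theorem 2

Let $N=\{1,\dots,n\}$. We write $T-i$ for $T\setminus\{i\}$ and $A+e$ for $A\cup\{e\}$. Anything computed from a price system for resource $c$ uses the rank function of that resource.

The price of request $e$ after the requests in $A$ have been accepted is

$$\pi_\lambda(e\mid A)=\int_0^\infty\mathbf 1\big(e\in\mathrm{cl}(A\cup\lambda[b])\big)\,db\ \in[0,\infty].$$

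**Lemma 1.** *Let $\omega=(\lambda,e,u)$ be a scenario and let $A\subseteq E$.*

1. *$\pi_\lambda(e\mid A)\ge\pi_\lambda(e\mid\emptyset)=\lambda(e)$.*
2. *If $\pi_\lambda(e\mid A)<\infty$, then $e\notin\mathrm{cl}(A)$ and $R_\lambda(A)-R_\lambda(A+e)=\pi_\lambda(e\mid A)$.*
3. *$R_\omega(A)=R_\lambda(A)+(u-\pi_\lambda(e\mid A))^+$.*

### 3.1. Setting Prices by Backward Induction

For each set $T\subseteq N$ of applicants still to come, we define a price system $\lambda^T_c$ for each resource $c$. Set $\lambda_c^\emptyset=0$. For nonempty $T$ and $i\in T$, define

$$u_c^{T,i}=\min\big(V_i,\ \lambda_1^{T-i}(e_i),\dots,\lambda_{c-1}^{T-i}(e_i)\big),\qquad \omega_c^{T,i}=\big(\lambda_c^{T-i},\,e_i,\,u_c^{T,i}\big). \tag{3}$$

So an applicant's bid for resource $c$ is her value, capped by her prices at the earlier resources. Let $\lambda_c^T$ be the merge of the random scenario $\omega_c^{T,i}$, where $i$ is uniform on $T$ and $(e_i,V_i)$ follows its distribution. Part 1 of Theorem 4 makes this well defined.

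The key property of these prices is that they rise with future demand.

**Lemma 2.** *For all $T\subseteq N$, $j\in T$ and $c$, we have $\lambda_c^{T-j}\le\lambda_c^T$.*

Hence part 2 of Theorem 4 applies to every merge in the recursion. Together with Lemma 1, it gives

$$R_{\lambda_c^T}(A)\ \le\ \frac1{|T|}\sum_{i\in T}\Big(R_{\lambda_c^{T-i}}(A)+\mathbb E\big[\big(u_c^{T,i}-\pi_{\lambda_c^{T-i}}(e_i\mid A)\big)^+\big]\Big), \tag{4}$$

with equality when $A=\emptyset$.

**The policy.** Suppose that applicant $i$ arrives, the applicants in $T-i$ are still to come, and resource $c$ currently serves the requests $A_c$. Compute
$$p_c=\pi_{\lambda_c^{T-i}}(e_i\mid A_c),\qquad c=1,\dots,k.$$
If $V_i>\min_cp_c$, assign $i$ to the first resource that attains the minimum. Otherwise reject her. By part 2 of Lemma 1, every assignment is feasible.

Define $F_c(T)=|\lambda_1^T|+\dots+|\lambda_c^T|$, with $F_0=0$.

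**Lemma 3.** *The performance of this policy is at least $F_k(N)$.*

### 3.2. Growing the Applicant Pool

It remains to bound $F_k(N)$. For $s\in[0,1]$, let $T_s$ contain each applicant independently with probability $s$, and put $\Psi_c(s)=\mathbb E[F_c(T_s)]$. This is a polynomial in $s$, with $\Psi_c(0)=0$ and $\Psi_c(1)=F_c(N)$.

**Lemma 4.** *For every $\mathbf q$, every $c\in\{1,\dots,k\}$ and every $s\in(0,1]$,*

$$\Psi_c'(s)\ \ge\ \mathrm{LP}(\mathbf q)-q_c\big(\Psi_c(s)-\Psi_{c-1}(s)\big).$$

This is the second use of Lemma 2. Each applicant faces prices computed without her, so different applicants face different price systems. Monotonicity bounds all of these by one common price system, to which LP duality applies.

### 3.3. Completing the Proof

Let $S_c=Z_1/q_1+\dots+Z_c/q_c$, with $S_0=0$, and put $\psi_c(s)=\mathbb E[\min(s,S_c)]$. The density of $S_c$ at $t$ is $q_c\,\mathbb P(S_{c-1}\le t<S_c)$. Integrating over $[0,s]$ gives $\mathbb P(S_c\le s)=q_c(\psi_c(s)-\psi_{c-1}(s))$. Therefore

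$$\psi_c'(s)=\mathbb P(S_c>s)=1-q_c\big(\psi_c(s)-\psi_{c-1}(s)\big). \tag{5}$$

Let $d_c=\Psi_c-\mathrm{LP}(\mathbf q)\,\psi_c$. Then $d_0\equiv0$ and $d_c(0)=0$. By Lemma 4 and (5),

$$\frac{d}{ds}\big(e^{q_cs}d_c(s)\big)\ \ge\ q_ce^{q_cs}d_{c-1}(s).$$

Induction on $c$ shows that $d_c\ge0$ on $[0,1]$. By Lemma 3, the performance of the policy is at least

$$\Psi_k(1)\ \ge\ \mathbb E[\min(1,S_k)]\cdot\mathrm{LP}(\mathbf q).$$

If every $q_c$ equals $k$, then $\mathbb P(S_k>t)=\mathbb P(\mathrm{Pois}(kt)<k)$, so $\mathbb E[\min(1,S_k)]=\gamma_k$ by (1). This proves Theorem 2. $\square$

## 4. Proof of Theorem 3

Call a policy *value-blind* if it sees only identities, requests and eligibility, and accepts only eligible applicants. There are finitely many deterministic value-blind policies. So the vectors
$$z_{ie}=\mathbb P(i\text{ accepted},\,e_i=e)$$
produced by their mixtures form a polytope $Q$. Put $x_{ie}=\mathbb P(i\text{ eligible},\,e_i=e)$.

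Suppose that no point of $Q$ satisfies $z\ge\gamma_kx$. Separating $Q$ from the set of such vectors gives weights $w\ge0$ with $w\cdot z<\gamma_k\,w\cdot x$ for all $z\in Q$.

Form a new instance in which applicant $i$ has value $w_{i,e_i}$ if she is eligible and value $0$ otherwise. Selecting exactly the positive values is feasible for its LP, because each $P_c$ is downward closed. So its ex-ante value is at least $w\cdot x$. On this instance, the policy of Theorem 2 accepts only positive values, and is therefore value-blind. It earns at least $\gamma_k\,w\cdot x$, a contradiction. This proves part 1.

For part 2, consider the finite measure $\nu_e=\sum_i\mathbb P(e_i=e,\,V_i\in\cdot\,)$. Among rules with load $x(e)$ on request $e$, the best one selects the top $x(e)$ units of mass of $\nu_e$. This is a threshold rule with tie-breaking. Its value is continuous in $x(e)$, and the feasible loads form a compact set, so some threshold rule attains $\mathrm{LP}$.

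Under a value-blind policy, the acceptance of $i$ is independent of $V_i$ given her request and eligibility. The policy in part 1 therefore earns at least $\gamma_k\sum_i\mathbb E[V_i\,y_i(e_i,V_i)]=\gamma_k\cdot\mathrm{LP}$. $\square$

## 5. Discussion: Computation and First-Come-First-Served Rationing

Our results identify the constraints for which $\gamma_k$ can be achieved online. The policies of Arnosti and Ma remain much simpler than ours in two respects.

### 5.1. Computation

Our recursion defines $k2^n$ price systems, and we do not know a polynomial-time implementation in general. The prices depend on $T$ only through the number of remaining applicants with each distribution. So $k(n+1)^d$ price systems suffice when there are $d$ distinct distributions. For IID applicants the number is $k(n+1)$.

### 5.2. Rationing Among Eligible Applicants

The policy in Theorem 3 may reject an eligible applicant who could be served, in order to protect capacity for other requests. Its decision depends on who has already arrived.

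**Open question about fixed reserves.** For one matroid, Kalantarzadeh and Pashkovich (2026) and Abdi et al. (2026) fix a stricter matroid in advance, and then use static thresholds with first-come-first-served acceptance. This guarantees $1/2$ under adversarial order. Can a policy of this form guarantee $\gamma_k$ for $k$ copies of a matroid in random order? We do not know the answer even for $k=1$.

## Appendix A. Proof of Theorem 1

We use the following form of the exchange axiom (Schrijver 2003, Theorem 39.1). A nonempty downward-closed family is a matroid if and only if, for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$, some element of $J\setminus I$ can be added to $I$ without leaving the family.

Since $\mathcal F$ is not a matroid, there are a set $C$ and distinct requests $h,g_1,g_2\notin C$ such that

$$C+h\in\mathcal F,\qquad J:=C+g_1+g_2\in\mathcal F,\qquad C+h+g_j\notin\mathcal F\quad(j=1,2).$$

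Let $\rho=\int_0^1\mathbb P(\mathrm{Pois}(kt)<k)^2\,dt$. By (1), $\rho<\gamma_k$. Put $\tau=(\gamma_k-\rho)/2$ and $w=2/\tau$, so that

$$w(\rho+\tau)=w\gamma_k-2<\gamma_k(w-2). \tag{6}$$

Choose
$$0<\delta<\min\big\{e^{-2k},\ \mathbb P(\mathrm{Pois}(k\tau)\ge k)^{|C|}\big\},$$
and put $\varepsilon=\delta/w$ and $L=kw/\delta$.

**The instance.** There are $n$ IID applicants, with $n$ large. An applicant of *type* $e$ requests $e$ and has value $v_e$, where $v_h=w$, $v_{g_1}=v_{g_2}=1$, and $v_e=L$ for $e\in C$. Each type in $J$ has probability $k/n$, and type $h$ has probability $\varepsilon/n$. With the remaining probability the value is $0$, and we may assume that such applicants are rejected.

The load $(k-\varepsilon)\mathbf 1_J+\varepsilon\mathbf 1_{C+h}$ is feasible, so

$$\mathrm{LP}\ \ge\ k(L|C|+2)+\varepsilon(w-2). \tag{7}$$

Call the last $\lceil\tau n\rceil$ positions *late*. For large $n$, each of the following events has probability at least $\delta$:

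- no applicant has type $g_1$ or $g_2$;
- every type in $C$ occurs at least $k$ times in late positions.

**Bounding a policy.** For $e\in J$, let $D_e$ and $X_e$ be the numbers of type-$e$ applicants who arrive and who are accepted. Put $\Delta_e=\min(D_e,k)-X_e\ge0$.

Let $B_t$ be the event that, for some $j$, at least $k$ applicants of type $g_j$ arrive before position $t$ but fewer than $k$ of them are accepted. Place each accepted type-$h$ applicant, at position $t$, in the first class below that applies.

*Class 1: position $t$ is late, or each of $g_1,g_2$ has arrived fewer than $k$ times.* The counts of $g_1$ and $g_2$ converge to independent Poisson variables. So the expected size of this class is at most $\varepsilon(\tau+\rho)+o(1)$.

*Class 2: $B_t$ holds.* The event $B_t$ is independent of the types from position $t$ onward. If it holds and none of those types is $g_1$ or $g_2$, then $\Delta_{g_1}+\Delta_{g_2}\ge1$. Hence $\delta\,\mathbb P(B_t)\le\mathbb E[\Delta_{g_1}+\Delta_{g_2}]$. The expected value of this class is at most

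$$w\sum_{t=1}^n\frac\varepsilon n\,\mathbb P(B_t)\ \le\ \mathbb E[\Delta_{g_1}+\Delta_{g_2}].$$

*Class 3: all others.* Here $t$ is not late, and $k$ applicants of some type $g_j$ have been accepted. In the final assignment, every resource serves $g_j$. The resource that serves this type-$h$ applicant must then omit some $e\in C$, so $X_e<k$. In particular, the class is empty if $C=\emptyset$.

Whether the class is nonempty is independent of the late types. If it is nonempty and every type in $C$ occurs at least $k$ times in late positions, then $\sum_{e\in C}\Delta_e\ge1$. The class has at most $k$ members, so its expected value is at most
$$\frac{kw}{\delta}\sum_{e\in C}\mathbb E[\Delta_e]=L\sum_{e\in C}\mathbb E[\Delta_e].$$

Together, Classes 2 and 3 earn at most $\sum_{e\in J}v_e\,\mathbb E[\Delta_e]$. The performance of the policy is therefore at most

$$\sum_{e\in J}v_e\,\mathbb E[\min(D_e,k)]+\varepsilon w(\rho+\tau)+o(1)=\gamma_kk(L|C|+2)+\varepsilon w(\rho+\tau)+o(1).$$

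The error term does not depend on the policy. By (6) and (7), this bound is strictly below $\gamma_k\cdot\mathrm{LP}$ for large $n$. $\square$

## Appendix B. Proof of Theorem 4

Call a set $H$ *free* for a set function $f$ if $f(W\cup H)\le f(W)$ for all $W$. An *increment* of $f$ is a difference $f(W')-f(W)$ with $W\subseteq W'$. Two facts follow directly from the definition:

- A set that is free for two functions is free for their sum.
- A set that is free for $f$ is free for any function whose increments are at most the corresponding increments of $f$.

**Lemma 5.** *If $f$ is submodular, then every minimizer is free. There is a largest minimizer, and it contains every free set.*

*Proof.* If $H$ is a minimizer, then $f(W\cup H)\le f(W)+f(H)-f(W\cap H)\le f(W)$. The union of a minimizer and a free set is again a minimizer. So the union of all minimizers is a minimizer, and it contains every free set. $\square$

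The function $f_a$ in (2) is submodular, and $f_a(W)$ is continuous in $a$. Its increments are

$$f_a(W')-f_a(W)=\mathbb E\Big[\int_0^a r(W'\mid W\cup G_b)\,db-(u-a)^+\,\mathbf 1(e\in W'\setminus W)\Big]. \tag{8}$$

The expression in brackets is nondecreasing in $a$. It is nonincreasing in $\lambda$ and in $u$, because raising either one enlarges the sets $G_b$, and raising $u$ also increases $(u-a)^+$.

*Proof of part 1.* Let $H_a$ be the largest minimizer of $f_a$. These sets have the following properties.

- Each $H_a$ is a flat, since (8) gives $f_a(\mathrm{cl}(W))\le f_a(W)$.
- If $a'<a$, then $H_a$ is free for $f_{a'}$ by (8). So $H_a\subseteq H_{a'}$ by Lemma 5.
- $H_0=E$, since $f_0\ge0$ and $f_0(E)=0$.
- $H_a=\emptyset$ for large $a$. Indeed, $f_a(\emptyset)\le\mathbb E[u]$, while $f_a(W)\ge a-\mathbb E[R_\omega(\emptyset)]$ for nonempty $W$, because there are no loops.
- For $a>0$, the set $H_{a'}$ is constant for $a'$ slightly below $a$. By continuity, it minimizes $f_a$. Since it contains $H_a$, it equals $H_a$.

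Hence $\beta(e)=\max\{a\ge0:e\in H_a\}$ is well defined, and it is a price system with $\beta[a]=H_a$. $\square$

*Proof of part 2.* For every $b$,

$$r(H_b\mid A)-r(G_b\mid A)=r(H_b\mid A\cup G_b)-r(G_b\mid A\cup H_b).$$

By assumption, $\lambda[b]\subseteq H_b$. So $r(G_b\mid A\cup H_b)$ equals $1$ if $b\le u$ and $e\notin\mathrm{cl}(A\cup H_b)$, and equals $0$ otherwise. Integrating over $b$ and taking expectations gives

$$R_\beta(A)-\mathbb E[R_\omega(A)]=\mathbb E\int_0^\infty r(H_b\mid A\cup G_b)\,db-\mathbb E\big[(u-\pi_\beta(e\mid A))^+\big]. \tag{9}$$

Let $a_1>\dots>a_m\ge0$ be the distinct values of $\beta$. Put $K_0=\emptyset$, and for $1\le\ell\le m$ put

$$K_\ell=H_{a_\ell},\qquad W_\ell=K_\ell\cap\mathrm{cl}(A\cup K_{\ell-1}).$$

Since $W_\ell\subseteq\mathrm{cl}(A\cup K_{\ell-1})$, we have
$$r(K_\ell\mid A\cup K_{\ell-1}\cup G_b)\le r(K_\ell\mid W_\ell\cup G_b).$$
Since $K_\ell$ minimizes $f_{a_\ell}$, the increment (8) from $W_\ell$ to $K_\ell$ is at most $0$. Combining these facts,

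$$\mathbb E\int_0^{a_\ell}r(K_\ell\mid A\cup K_{\ell-1}\cup G_b)\,db\ \le\ \mathbb E\big[(u-a_\ell)^+\,\mathbf 1(e\in K_\ell\setminus W_\ell)\big]. \tag{10}$$

Now sum (10) over $\ell$. On the left, for each fixed $b$, the terms with $a_\ell\ge b$ telescope to $r(H_b\mid A\cup G_b)$.

On the right, the sets $K_\ell\setminus W_\ell\subseteq K_\ell\setminus K_{\ell-1}$ are disjoint. If $e\in K_\ell\setminus W_\ell$, then $e\in H_b$ for $b\le a_\ell$, and $e\notin\mathrm{cl}(A\cup H_b)$ for $b>a_\ell$. So $\pi_\beta(e\mid A)=a_\ell$. The right sides therefore sum to at most $\mathbb E[(u-\pi_\beta(e\mid A))^+]$, and (9) is at most $0$.

Finally, let $A=\emptyset$. Then $W_\ell=K_{\ell-1}$. This set minimizes $f_a$ for $a$ slightly above $a_\ell$, so by continuity it also minimizes $f_{a_\ell}$. Hence (10) is an equality. The sets $K_\ell\setminus K_{\ell-1}$ partition $E$, so the right sides sum to exactly $\mathbb E[(u-\beta(e))^+]$, and (9) equals $0$. $\square$

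## Appendix C. Proofs for Theorem 2

### C.1. Proof of Lemma 1

The levels $b>0$ with $e\in\mathrm{cl}(A\cup\lambda[b])$ form an initial interval of length $\pi_\lambda(e\mid A)$. This interval grows with $A$. For $A=\emptyset$ it is $(0,\lambda(e)]$, because the level sets are flats. This proves part 1.

If $e\in\mathrm{cl}(A)$, the interval is infinite. Otherwise,
$$r(\lambda[b]\mid A)-r(\lambda[b]\mid A+e)=1-r(\{e\}\mid A\cup\lambda[b]),$$
which is the indicator of the interval. Integrating proves part 2.

For part 3,
$$R_\omega(A)-R_\lambda(A)=\int_0^u r(\{e\}\mid A\cup\lambda[b])\,db=(u-\pi_\lambda(e\mid A))^+.\qquad\square$$

### C.2. Proof of Lemma 2

We use induction on $|T|$, for all resources at once. The claim is clear when $|T|=1$, since $\lambda_c^\emptyset=0$.

Let $|T|\ge2$. Fix $j\in T$, a resource $c$ and a level $a>0$, and put $H=\lambda_c^{T-j}[a]$. For $i\in S\subseteq N$, let $f^{S,i}$ be the function (2) at level $a$ for the random scenario $\omega_c^{S,i}$. By construction, $\lambda_c^S[a]$ is the largest minimizer of $\sum_{i\in S}f^{S,i}$. In particular, by Lemma 5, $H$ is free for $\sum_{i\in T-j}f^{T-j,i}$.

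Take $i\in T-j$. The induction hypothesis, applied to $T-i$, gives $\lambda_{c'}^{T-i-j}\le\lambda_{c'}^{T-i}$ for every resource $c'$. By (3), for each realization of $(e_i,V_i)$, the price system and the bid in $\omega_c^{T,i}$ are at least those in $\omega_c^{T-j,i}$. By (8), the increments of $f^{T,i}$ are then at most those of $f^{T-j,i}$. Hence $H$ is free for $\sum_{i\in T-j}f^{T,i}$.

The remaining term is $f^{T,j}$. Its scenario has price system $\lambda_c^{T-j}$, so $H\subseteq G_b$ for all $b\le a$. The integral in (8) therefore vanishes for $W'=W\cup H$, and $H$ is free for $f^{T,j}$.

Thus $H$ is free for $\sum_{i\in T}f^{T,i}$, and Lemma 5 gives $H\subseteq\lambda_c^T[a]$. This holds for all $a>0$, so $\lambda_c^{T-j}\le\lambda_c^T$. $\square$

### C.3. Proof of Lemma 3

When the applicants in $T$ remain and the resources serve $\mathbf A=(A_1,\dots,A_k)$, define the potential
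$$\Phi(T,\mathbf A)=\sum_{c=1}^kR_{\lambda_c^T}(A_c).$$
It starts at $F_k(N)$ and ends at $0$. Suppose that $i$ arrives next. By part 2 of Lemma 1, the value collected from $i$ plus the new potential equals

$$\Phi(T-i,\mathbf A)+\big(V_i-\min_cp_c\big)^+. \tag{11}$$

Write $u_c=u_c^{T,i}$, and consider the intervals $(p_c,u_c]$, some of which may be empty. All of them lie in $(\min_cp_c,V_i]$. They are disjoint, because for $c'<c$ we have $u_c\le\lambda_{c'}^{T-i}(e_i)\le p_{c'}$, by (3) and part 1 of Lemma 1. Therefore

$$\big(V_i-\min_cp_c\big)^+\ \ge\ \sum_{c=1}^k(u_c-p_c)^+.$$

Given the history, $i$ is uniform on $T$ and $(e_i,V_i)$ has its original distribution. Summing (4) over $c$ shows that the conditional expectation of (11) is at least $\Phi(T,\mathbf A)$. Summing over the $n$ arrivals proves the lemma. $\square$

### C.4. Proof of Lemma 4

For a fixed function $\lambda:E\to\mathbb R_+$, let $\sigma_i(\lambda)=\mathbb E[(V_i-\lambda(e_i))^+]$. This is nonincreasing in $\lambda$.

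Fix $i\in T$ and write $u_j=u_j^{T,i}$, using the formula in (3) also for $j=k+1$. Then $(u_j-\lambda_j^{T-i}(e_i))^+=u_j-u_{j+1}$. Summing over $j\le c$ gives

$$\sum_{j=1}^c\big(u_j-\lambda_j^{T-i}(e_i)\big)^+=V_i-u_{c+1}\ \ge\ \big(V_i-\lambda_c^{T-i}(e_i)\big)^+.$$

The equality case of (4), summed over the first $c$ resources, now yields

$$\sum_{i\in T}\big(F_c(T)-F_c(T-i)\big)\ \ge\ \sum_{i\in T}\sigma_i(\lambda_c^{T-i}). \tag{12}$$

The event $i\in T_s$ has probability $s$ and is independent of $T_s-i$. Differentiating the product measure therefore gives

$$\begin{aligned}
\Psi_c'(s)&=\sum_{i\in N}\mathbb E\big[F_c(T_s\cup\{i\})-F_c(T_s-i)\big]\\
&=\frac1s\,\mathbb E\Big[\sum_{i\in T_s}\big(F_c(T_s)-F_c(T_s-i)\big)\Big]\\
&\ge\frac1s\,\mathbb E\Big[\sum_{i\in T_s}\sigma_i(\lambda_c^{T_s-i})\Big]
=\mathbb E\Big[\sum_{i\in N}\sigma_i(\lambda_c^{T_s-i})\Big]
\ \ge\ \mathbb E\Big[\sum_{i\in N}\sigma_i(\lambda_c^{T_s})\Big].
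\end{aligned} \tag{13}$$

The first inequality is (12), and the second is Lemma 2.

Finally, let $\lambda$ be any price system for resource $c$, and let $y$ be feasible for $\mathrm{LP}(\mathbf q)$, with load $x$. Since $x/q_c\in P_c$, the total load on any set is at most $q_c$ times its rank. Hence
$$\sum_ex(e)\lambda(e)=\int_0^\infty\sum_{e\in\lambda[b]}x(e)\,db\ \le\ q_c|\lambda|.$$
It follows that

$$\sum_i\sigma_i(\lambda)\ \ge\ \sum_i\mathbb E\big[y_i(e_i,V_i)(V_i-\lambda(e_i))\big]\ \ge\ \sum_i\mathbb E[V_i\,y_i(e_i,V_i)]-q_c|\lambda|.$$

Taking the supremum over $y$ gives $\sum_i\sigma_i(\lambda)\ge\mathrm{LP}(\mathbf q)-q_c|\lambda|$. Apply this to $\lambda=\lambda_c^{T_s}$ in (13). Since $\mathbb E|\lambda_c^{T_s}|=\Psi_c(s)-\Psi_{c-1}(s)$, the lemma follows. $\square$
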